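# Local optima of the matrix-restricted total least-squares problem: sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matrix-restricted total least-squares (MRTLS) problem treats a system $Ax\approx b$ whose matrix error has the form $DEC$. Beck reduced it to minimizing a function $\mathscr G$ of one variable and observed that $\mathscr G$ is usually unimodal. We ask how inconsistent the system must be before $\mathscr G$ can have a nonglobal local minimum. For $A$ of full column rank, we prove that a local minimum is global whenever a singular value ratio evaluated at that point is below $3/5$. This constant holds for all dimensions and all nonzero $D$ and $C$, and it cannot be increased. We also give sharp sufficient conditions for unimodality in the horizontal mixed LS–TLS model and for $D$ of full row rank. Finally, when the optimal value is below an explicit threshold, a modified bisection converges to the global solution even if $\mathscr G$ is not unimodal.

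*Keywords:* Structured total least squares; Unimodality; Global optimality certificate; Generalized trust region subproblem

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ be noisy data, and suppose that the error in $A$ has the form $DEC$ with $D$ and $C$ known. The MRTLS problem of Beck [1] is
$$\min_{E,w,x}\{\|E\|_F^2+\|w\|^2:(A+DEC)x=b+w\}.$$
By [1, Lemma 2.1], it is equivalent to minimizing
$$g(x)=(Ax-b)^T(I+\|Cx\|^2DD^T)^{-1}(Ax-b).\tag{1.1}$$
The method proposed in [1] applies a one-dimensional solver to
$$\mathscr G(\alpha)=\min\{g(x):\|Cx\|^2=\alpha\},\qquad\alpha\ge0.\tag{1.2}$$
Each evaluation of $\mathscr G$ is a tractable generalized trust region subproblem (GTRS) [2]. Beck proved that passing from $g$ to $\mathscr G$ creates no local minima, showed by example that it can remove some, and found $\mathscr G$ to be unimodal in nearly all of his random trials. No condition is given there under which the computed solution must be global.

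We ask *how far from consistent the system must be for a nonglobal local minimum to survive the reduction*. In unstructured total least squares (TLS), the natural measure of inconsistency is the ratio $\sigma_{n+1}(A,b)/\sigma_n(A)$, and the solution is unique when it is below $1$ [3]. For MRTLS, one might expect the admissible ratio to tend to zero as $D$ becomes ill conditioned. Indeed, for singular $DD^T$ the function $g$ can have nonglobal local minima even when the system is consistent. We show that $\mathscr G$ has a universal threshold instead: for the suitably weighted ratio (1.4) below, it is exactly $3/5$.

The closest earlier results concern Tikhonov regularized TLS, a special case of (1.1). Beck and Ben-Tal [4] introduced the reduction for that problem, together with bisection on the derivative. They proved unimodality for the identity regularizer (see also [5]) and showed that it can fail otherwise. Xia, Wang and Yang [6] gave a branch-and-bound method for general regularizers that needs $O(1/\varepsilon)$ subproblems, or $O(1/\sqrt\varepsilon)$ under an assumption ensuring differentiability. For general affine structures, Cifuentes [7] proved that a lifted semidefinite relaxation is exact sufficiently close to consistent data satisfying a regularity condition. That theorem covers more structures than ours, but its statement does not quantify the admissible noise. Our thresholds are explicit, are checked by singular value computations, and, except for the one in Section 5, are shown to be optimal. They are deterministic, and we do not estimate the probability of unimodality for data consisting of pure noise.

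Section 2 gives a global optimality certificate for stationary points of $g$. Section 3 proves the $3/5$ theorem and two conditions for unimodality on the whole half-line. Section 4 shows that the constants are sharp. Section 5 presents a bisection method that needs $O(\log(1/\varepsilon))$ subproblems when the optimal value is at most $\sigma^2/3$, with $\sigma$ defined below.

*Notation and assumptions:* Throughout, $A$ has full column rank and $D,C\neq0$. Since a scalar factor can be moved from $D$ to $C$, we normalize so that $\|D\|_2=1$. We write $\|v\|_M^2=v^TMv$, $g^*=\inf g$, and
$$S=DD^T,\qquad T=C^TC,\qquad V_\alpha=I+\alpha S,\qquad W_\alpha=(1+\alpha)V_\alpha^{-1}\succeq I.$$
Define
$$s(\alpha)=\min_{\|C\xi\|=1}\|A\xi\|_{W_\alpha},\qquad t(\alpha)=\inf_x\frac{\|Ax-b\|_{W_\alpha}}{\sqrt{1+\|Cx\|^2}},\qquad\eta(\alpha)=\frac{t(\alpha)}{s(\alpha)},\tag{1.3}$$
and put $\sigma=s(0)$. Then $s(\alpha)\ge\sigma>0$ and $0\le\eta(\alpha)\le1$. The number $t(\alpha)^2$ is the value of a restricted TLS problem [8], [1, Lemma 2.2]. For $C=I$ we have $\sigma=\sigma_n(A)$ and
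$$\eta(\alpha)=\frac{\sigma_{n+1}\big(V_\alpha^{-1/2}(A,b)\big)}{\sigma_n\big(V_\alpha^{-1/2}A\big)}.\tag{1.4}$$
A continuous function is *unimodal* on an interval if it has no local maximizer in the interior. Equivalently, it strictly decreases and then strictly increases, where either part may be absent.

## 2. Stationary points of the MRTLS problem

### 2.1. Splitting the residual

With a point $x$ we associate
$$\alpha=\|Cx\|^2,\qquad r=Ax-b,\qquad y=V_\alpha^{-1}r,\qquad\beta=y^TSy.$$
Differentiation gives $\nabla g(x)=2(A^Ty-\beta Tx)$. Put
$$h=(I-S)^{1/2}y,\qquad f=\sqrt{1+\alpha}\,S^{1/2}y,\qquad p=\|h\|,\qquad q=\|f\|.$$
Since $V_\alpha=(I-S)+(1+\alpha)S$,
$$r=(I-S)^{1/2}h+\sqrt{1+\alpha}\,S^{1/2}f,\qquad g(x)=p^2+q^2,\qquad q^2=(1+\alpha)\beta.\tag{2.1}$$

The same quantities for a second point $x_0$ carry the subscript $0$. To compare the two points, let $\xi=x_0-x$ and
$$N=\sqrt{\frac{1+\alpha_0}{1+\alpha}},\qquad k=\frac{1+x^TTx_0}{1+\alpha},\qquad\delta=\frac{\|C\xi\|}{\sqrt{1+\alpha}}.$$
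Direct expansion and the Cauchy–Schwarz inequality give
$$x^TT\xi=(1+\alpha)(k-1),\qquad k\le N,\qquad\delta^2=N^2-2k+1\ge(N-1)^2.\tag{2.2}$$
If $x$ is stationary, then $y^Tr_0=g(x)+\beta x^TT\xi$. By (2.1) and (2.2), this reads
$$h^Th_0+Nf^Tf_0=p^2+q^2k.\tag{2.3}$$

### 2.2. A certificate of global optimality

The next lemma shows that a competitor of a stationary point must lie in a direction where $A$ is small. Its bounds do not depend on $N$ or on the spectrum of $S$.

**Lemma 2.1.** *Let $x$ be a stationary point of $g$, and let $x_0\ne x$ satisfy $g(x_0)\le g(x)$. Put $v=h_0-h$ and $u=Nf_0-f$. Then $\delta>0$ and*
$$A\xi=(I-S)^{1/2}v+\sqrt{1+\alpha}\,S^{1/2}u,\qquad\|v\|\le q\delta,\qquad\|u\|\le(p+q)\delta.\tag{2.4}$$

**Proof.** The formula for $A\xi=r_0-r$ follows from (2.1). Let $\gamma=g(x)-g(x_0)\ge0$. Expanding the squares and using (2.3), we obtain
$$\|v\|^2+\|f_0-Nf\|^2=g(x_0)+p^2+N^2q^2-2(p^2+q^2k)=q^2\delta^2-\gamma.\tag{2.5}$$
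Hence $\|v\|\le q\delta$. Next,
$$\|u\|^2=\|f_0-Nf\|^2+(N^2-1)(q_0^2-q^2),$$
and $q_0^2-q^2=p^2-p_0^2-\gamma=-2h^Tv-\|v\|^2-\gamma$. Together with (2.5), this gives
$$\|u\|^2=q^2\delta^2-N^2(\|v\|^2+\gamma)-2(N^2-1)h^Tv.$$
Since $|N-1|\le\delta$, the last term is at most
$$2N\|v\|\,p|N-1|+2\|v\|\,p|N-1|\le N^2\|v\|^2+p^2\delta^2+2pq\delta^2.$$
Therefore $\|u\|^2\le(p+q)^2\delta^2$. Finally, $\delta=0$ would give $u=v=0$ and $A\xi=0$, contrary to the rank assumption. □

Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2.1.** *A stationary point $x$ of $g$ is its unique global minimizer if*
$$s(\alpha)^2>q^2+(p+q)^2.\tag{2.6}$$
*In particular, this is so if $\varphi^2g(x)<s(\alpha)^2$, and hence if $\varphi^2g(x)<\sigma^2$.*

**Proof.** Suppose that $x_0\ne x$ and $g(x_0)\le g(x)$. The matrix $B=\big((I-S)^{1/2},\sqrt{1+\alpha}\,S^{1/2}\big)$ satisfies $BB^T=V_\alpha$, so $B^TV_\alpha^{-1}B$ is an orthogonal projection. By (1.3) and (2.4),
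$$s(\alpha)^2\delta^2\le\|A\xi\|_{V_\alpha^{-1}}^2\le\|v\|^2+\|u\|^2\le\big(q^2+(p+q)^2\big)\delta^2.$$
As $\delta>0$, this contradicts (2.6). The last assertion holds because the quadratic form $q^2+(p+q)^2$ has largest eigenvalue $\varphi^2$. □

## 3. Local optima of the one-dimensional problem

### 3.1. The threshold 3/5

Let $X(\alpha)$ be the set of optimal solutions of (1.2). Since
$$g(x)\ge\frac{\|Ax-b\|^2}{1+\|Cx\|^2}\tag{3.1}$$
and $A$ has full column rank, these sets are nonempty, compact and locally bounded in $\alpha$. It follows that $\mathscr G$ is continuous on $[0,\infty)$.

For $\alpha>0$ we use two standard facts. First, by the GTRS optimality conditions [2, Theorem 3.2], every $x\in X(\alpha)$ has a multiplier $\mu$ with
$$A^Ty=\mu Tx,\qquad A^TV_\alpha^{-1}A-\mu T\succeq0.$$
Write $\nu=(1+\alpha)\mu$ and $s=s(\alpha)$. Then $\nu\le s^2$, and $x$ is stationary for $g$ exactly when $\nu=q^2$.

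Second, Danskin's theorem [9] applies to a minimum over a compact set of functions that are smooth in a scalar parameter. It states that the right (left) derivative of the minimum is the least (greatest) derivative among the minimizers. Writing $x=\sqrt\alpha\,e$ with $\|Ce\|=1$, we have $\frac{d}{d\alpha}g(\sqrt\alpha\,e)=\mu-\beta$ at a minimizer. Thus
$$\mathscr G'_+(\alpha)=\min_{x\in X(\alpha)}\frac{\nu-q^2}{1+\alpha},\qquad\mathscr G'_-(\alpha)=\max_{x\in X(\alpha)}\frac{\nu-q^2}{1+\alpha}.\tag{3.2}$$

For $x\in X(\alpha)$ and any $x_0$, expanding $r_0=r+A\xi$ and using (2.2) gives
$$\begin{aligned}\|r_0\|_{V_\alpha^{-1}}^2&=\mathscr G(\alpha)+2\nu(k-1)+\|A\xi\|_{V_\alpha^{-1}}^2\\&\ge\mathscr G(\alpha)+\nu(N^2-1)+(s^2-\nu)\delta^2.\end{aligned}\tag{3.3}$$
Without its last term, this is the usual Lagrangian bound, which is also used in [6]. Note that
$$t(\alpha)^2=\inf_{x_0}N^{-2}\|r_0\|_{V_\alpha^{-1}}^2.\tag{3.4}$$

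By a *local extremum* of $\mathscr G$ we mean a local minimizer in $[0,\infty)$ or a local maximizer in $(0,\infty)$.

**Lemma 3.1.** *Let $\alpha$ be a local extremum of $\mathscr G$ with $\eta(\alpha)<1$, and let $x\in X(\alpha)$. Then $x$ is stationary for $g$, $q\le s$, and every $x_0$ satisfies*
$$\|r_0\|_{V_\alpha^{-1}}^2\ge p^2+q^2N^2+(s^2-q^2)\delta^2.\tag{3.5}$$

**Proof.** Let $\alpha$ be a local minimizer. As in [1, Theorem 4.1], $g(x')\ge\mathscr G(\|Cx'\|^2)\ge g(x)$ for $x'$ near $x$, so $x$ is a local minimizer of $g$. If $\alpha>0$, then $q^2=\nu\le s^2$. If $\alpha=0$, the Hessian of $g$ at $x$ is $2(A^TA-\beta T)$. It is positive semidefinite, so again $q^2=\beta\le s^2$.

Now let $\alpha>0$ be a local maximizer, so that $\mathscr G'_+(\alpha)\le0\le\mathscr G'_-(\alpha)$. By (3.2), some $x\in X(\alpha)$ has $\nu\le q^2\le\mathscr G(\alpha)$. If $\nu=s^2$, then (3.3) and (3.4) give $t(\alpha)\ge s$, which is excluded. Hence $\nu<s^2$. For $x_0\in X(\alpha)$ we have $N=1$, and (3.3) forces first $\delta=0$ and then $A\xi=0$. Thus $X(\alpha)=\{x\}$. The two derivatives in (3.2) therefore coincide and vanish, so $x$ is stationary and $q^2=\nu<s^2$.

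In all cases $A^Ty=\beta Tx$. The computation (3.3) is therefore valid with $\nu=q^2$, and it gives (3.5). □

**Theorem 3.1.**

(i) *If $\alpha$ is a local minimizer of $\mathscr G$ and $\eta(\alpha)<3/5$, then $X(\alpha)$ consists of one point, which is the unique global minimizer of $g$.*

(ii) *$\mathscr G$ is unimodal on every interval on which $\eta<3/5$.*

**Proof.** Let $\alpha$ be a local extremum with $\eta(\alpha)<3/5$, and let $x\in X(\alpha)$. We show that $x$ is the unique global minimizer of $g$. This proves (i). It also proves (ii), because $\alpha$ is then a strict minimizer of $\mathscr G$ and cannot be a local maximizer.

Suppose the contrary. By Lemma 3.1 and Theorem 2.1,
$$s^2=q^2+c^2\quad\text{for some }c\in[0,p+q].$$
From (2.2), (3.4) and (3.5),
$$t(\alpha)^2\ge q^2+\inf_{N>0}\big\{p^2N^{-2}+c^2(1-N^{-1})^2\big\}.$$
If $c=0$, this gives $\eta(\alpha)=1$, a contradiction. If $c>0$, the infimum equals $p^2c^2/(p^2+c^2)$, and so
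$$1-\eta(\alpha)^2\le\frac{c^4}{(p^2+c^2)(q^2+c^2)}.$$
The right-hand side is nondecreasing in $c$. At $c=p+q$ we have $pq\le c^2/4$, and its denominator is
$$c^2(p+q)^2+(c^2-pq)^2\ge c^4+\tfrac9{16}c^4.$$
Hence $1-\eta(\alpha)^2\le16/25$, which contradicts $\eta(\alpha)<3/5$. □

**Remark 3.1.** Part (i) involves a single value of $\alpha$. It can therefore certify the output of the algorithm of [1] with no information about $\mathscr G$ elsewhere.

If $Ax=b$ has a solution, then $t\equiv0$. This gives the following consequence.

**Corollary 3.1.** *If the system is consistent, then $\mathscr G$ is unimodal on $[0,\infty)$, for all nonzero $D$ and $C$.*

**Example.** The corollary has no analogue for $g$. Take $A=(3,1)^T$, $b=3A$, $S=\operatorname{diag}(1,0)$ and $C=1$. Then
$$g(x)=(x-3)^2\Big(1+\frac9{1+x^2}\Big).$$
This function is coercive, and $g(-3)=68.4<90=g(0)$. It therefore has a nonglobal local minimizer on the negative axis, which the reduction removes.

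### 3.2. Conditions on the data

In two important cases, a single inequality guarantees unimodality on all of $[0,\infty)$. Both proofs use the following lemma.

**Lemma 3.2.** *Suppose that some $x_0$ satisfies $\|r_0\|_{W_\alpha}^2<s(\alpha)^2(1+\alpha_0)$ for all $\alpha\ge0$. Then $\eta<1$ everywhere, and $\mathscr G$ attains its minimum in $[0,3+4\alpha_0]$.*

**Proof.** The first claim is immediate from (1.3). Let $\alpha\ge3+4\alpha_0$, so that $N\le1/2$ and $\delta\ge1-N\ge N$. If some $x\in X(\alpha)$ had $\nu\le q^2$, then $\nu\le\mathscr G(\alpha)$, and (3.3) would give
$$\|r_0\|_{V_\alpha^{-1}}^2\ge\nu N^2+(s^2-\nu)N^2=s^2N^2.$$
This contradicts the hypothesis. Hence $\mathscr G'_+>0$ on $[3+4\alpha_0,\infty)$. □

The *horizontal mixed LS–TLS problem* of [1] corresponds to $S=\operatorname{diag}(I,0)$. Allowing a general $C$, its objective is
$$g(x)=\frac{\|A_1x-b_1\|^2}{1+\|Cx\|^2}+\|A_2x-b_2\|^2.\tag{3.6}$$
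Every problem in which $S$ is a projection takes this form after an orthogonal transformation of the rows.

**Theorem 3.2.** *In problem (3.6), let $\hat\sigma=\min\{\|A_1\xi\|:\|C\xi\|=1\}$. Suppose that some least-squares solution $x_0$ of $A_2x\approx b_2$ satisfies*
$$\theta:=\frac{\|A_1x_0-b_1\|}{\sqrt{1+\|Cx_0\|^2}}<\frac34\,\hat\sigma.\tag{3.7}$$
*Then $g$ has a unique global minimizer, and $\mathscr G$ is unimodal on $[0,\infty)$.*

**Proof.** Replacing $b_2$ by $A_2x_0$ changes $g$ by a constant, so we may assume $A_2x_0=b_2$. Scale $(A,b)$ so that $\hat\sigma=1$. Then $s(\alpha)\ge1$ and $\|r_0\|_{W_\alpha}^2=\theta^2(1+\alpha_0)$, so Lemma 3.2 applies. It remains to show that if $\alpha$ is a local extremum and $x\in X(\alpha)$, then $x$ is the unique global minimizer of $g$.

By Lemma 3.1, $x$ is stationary and $q\le\theta<1$. Suppose that some $x'\ne x$ has $g(x')\le g(x)$. The first block of (2.4), applied to $x'$, gives
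$$\|A_1(x'-x)\|\le(p+q)\|C(x'-x)\|,\qquad C(x'-x)\ne0.$$
Therefore
$$p\ge1-q>0.\tag{3.8}$$

Now compare $x$ with $x_0$. Here $h_0=0$, $\|f_0\|=\theta$, and $\|Nf_0-f\|=\|A_1\xi\|/\sqrt{1+\alpha}\ge\delta$. By (2.3), $p^2+q^2k=Nf^Tf_0$. This number therefore has the two upper bounds
$$Nq\theta\qquad\text{and}\qquad\tfrac12(N^2\theta^2+q^2-\delta^2).$$
Average them with weights $1-q$ and $q$, and substitute $\delta^2=N^2-2k+1$. This gives
$$p^2\le q\Big[(1-q)(\theta N+k)-\tfrac12(1-\theta^2)N^2-\tfrac12(1-q^2)\Big].$$
After $k$ is replaced by its upper bound $N$, the bracket is largest at $N=(1-q)/(1-\theta)$. Hence
$$p^2\le\frac{q(1-q)(\theta-q)}{1-\theta}.$$
With (3.8), we obtain $(1-q)(1-\theta)\le q(\theta-q)$. That is, $\theta\ge1-q+q^2\ge3/4$, contrary to (3.7). □

**Remark 3.2.** Condition (3.7) is unchanged when $(A_2,b_2)$ is rescaled. For $C=I$ and $b_2=0$, it therefore gives unimodality in Tikhonov regularized TLS for all positive regularization parameters at once.

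**Theorem 3.3.** *Let $D$ have full row rank. Put $\lambda=\lambda_{\min}(S)$ and $\rho=\min\{\|A\xi\|_{S^{-1}}:\|C\xi\|=1\}$. If*
$$t(0)^2<\lambda\rho^2,\tag{3.9}$$
*then $g$ has a unique global minimizer, and $\mathscr G$ is unimodal on $[0,\infty)$.*

**Proof.** Choose $x_0$ with $\|r_0\|^2<\lambda\rho^2(1+\alpha_0)$. From
$$\frac{\lambda}{1+\lambda\alpha}S^{-1}\preceq V_\alpha^{-1}\preceq\frac1{1+\lambda\alpha}I\tag{3.10}$$
we get, for all $\alpha\ge0$,
$$\frac{\|r_0\|_{V_\alpha^{-1}}^2}{1+\alpha_0}<\frac{\lambda\rho^2}{1+\lambda\alpha}\le\frac{s(\alpha)^2}{1+\alpha}.$$
Thus Lemma 3.2 applies. Let $\alpha$ be a local extremum and $x\in X(\alpha)$. By Lemma 3.1, $x$ is stationary and $\beta(1+\alpha_0)=q^2N^2\le\|r_0\|_{V_\alpha^{-1}}^2$. Consequently $\beta(\lambda^{-1}+\alpha)<\rho^2$.

Take $z\ne0$, and put $\alpha'=\|C(x+z)\|^2$ and $\Delta=\alpha'-\alpha=2x^TTz+\|Cz\|^2$. The residual at $x+z$ is $V_{\alpha'}y+(Az-\Delta Sy)$. Using $A^Ty=\beta Tx$, we find
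$$g(x+z)-g(x)=\|Az-\Delta Sy\|_{V_{\alpha'}^{-1}}^2-\beta\|Cz\|^2,$$
$$\|Az-\Delta Sy\|_{S^{-1}}^2=\|Az\|_{S^{-1}}^2+\Delta\beta\|Cz\|^2.$$
By (3.10) at $\alpha'$,
$$g(x+z)-g(x)\ge\frac{\lambda}{1+\lambda\alpha'}\Big(\|Az\|_{S^{-1}}^2-\beta(\lambda^{-1}+\alpha)\|Cz\|^2\Big)>0.$$
Hence $x$ is the unique global minimizer, and the conclusion follows as before. □

**Remark 3.3.** When $D$ and $C$ are identity matrices, (3.9) is exactly the condition $\sigma_{n+1}(A,b)<\sigma_n(A)$ of Golub and Van Loan [3].

## 4. Sharpness of the constants

We now show that $3/5$ and $3/4$ cannot be increased, that $\varphi^2$ in the test $\varphi^2g(x)<s(\alpha)^2$ cannot be decreased, and that the factor $\lambda$ in (3.9) is optimal.

**Theorem 4.1.** *Let $\varepsilon>0$. Each of the following classes contains a problem for which $\mathscr G$ has a nonglobal local minimizer $\hat\alpha$:*

(i) *problems (3.6) with $C=I$ and any prescribed $n$, for which $\eta(\alpha)<3/5+\varepsilon$ for all $\alpha\ge0$ and $\theta<(3/4+\varepsilon)\hat\sigma$;*

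(ii) *problems (3.6) with $C=I$ and any prescribed $n$, for which $(\varphi^2-\varepsilon)\mathscr G(\hat\alpha)<s(\hat\alpha)^2$;*

(iii) *problems with $n=1$ and any prescribed $\lambda_{\min}(S)=\lambda\in(0,1)$, for which $t(0)^2<(1+\varepsilon)\lambda\rho^2$.*

**Proof.** We begin with $n=1$. Fix $\tau>1$, and put $a=\tau+1/\tau$ and $c=a-\zeta$ with $\zeta>0$ small. For $M>0$, take
$$A=\begin{pmatrix}a\\1/M\end{pmatrix},\qquad b=\begin{pmatrix}M\\c\end{pmatrix},\qquad S=\operatorname{diag}(1,0),\qquad C=1.$$
All entries of $A$ and $b$ are positive, so $\mathscr G(\alpha)=g(\sqrt\alpha)$. As $M\to\infty$, the function $u\mapsto g(Mu)$ converges locally uniformly on $(0,\infty)$ to
$$F(u)=(a-1/u)^2+(u-c)^2=(u+1/u-a)^2+a^2-2+2\zeta(u-a)+\zeta^2.$$
Let $U\subset(1,\infty)$ be a compact interval with $\tau$ in its interior. For small $\zeta$, $F(\tau)$ is less than the values of $F$ at the endpoints of $U$. Also, $F(1/u)<F(u)$ on $U$. These strict inequalities persist for $g(Mu)$ when $M$ is large. Hence $\mathscr G$ has a nonglobal local minimizer $\hat\alpha=M^2\hat u^2$ with $\hat u\in U$.

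(i) The two rows of the system are solved by $x_1=M/a$ and $x_2=Mc$, respectively. At their midpoint, the residual is $\frac12(x_2-x_1)(a,-1/M)^T$. Since $W_\alpha$ is diagonal,
$$\eta(\alpha)\le\frac{x_2-x_1}{x_2+x_1}=\frac{ac-1}{ac+1}\qquad\text{for all }\alpha\ge0.$$
Taking $x_0=x_2$ gives $\theta/\hat\sigma\le1-1/(ac)$. As $\tau\to1$ and $\zeta\to0$, we have $ac\to4$, so these bounds tend to $3/5$ and $3/4$.

(ii) Take $\tau^2=\varphi$, so that $a^2=2\varphi+1$. We have $s(\hat\alpha)^2=a^2+(1+\hat\alpha)/M^2$. For $U$ short, $\zeta$ small and $M$ large, the ratio $s(\hat\alpha)^2/\mathscr G(\hat\alpha)$ is arbitrarily close to
$$\frac{a^2+\tau^2}{a^2-2}=\frac{3\varphi+1}{2\varphi-1}=\varphi^2.$$

For general $n$, take $A_1=aI_n$, $A_2=M^{-1}I_n$, $b_1=Me_1$ and $b_2=ce_1$, where $e_1$ is the first unit vector. Then $\mathscr G$, $s$, $\hat\sigma$ and $\theta$ are unchanged, and $t$ does not increase. This proves (i) and (ii).

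(iii) Take $S=\operatorname{diag}(1,\lambda)$, $C=1$, $A=(a,0)^T$ and $b=(\zeta,1)^T$, where $1<a<\lambda^{-1/2}$ and $\zeta\ge0$. Then
$$\mathscr G(\alpha)=\frac{(a\sqrt\alpha-\zeta)^2}{1+\alpha}+\frac1{1+\lambda\alpha}.$$
For $\zeta=0$, we have $\mathscr G>a^2$ on some half-line $[\bar\alpha,\infty)$. For small $\zeta>0$, we still have $\mathscr G(\bar\alpha)>a^2$, while $\mathscr G$ now tends to $a^2$ from below. Thus $\mathscr G$ has a local minimizer in $(\bar\alpha,\infty)$. Its value is at least $a^2-a\zeta>1+\zeta^2=\mathscr G(0)$, so it is not global. Finally,
$$\frac{t(0)^2}{\lambda\rho^2}\le\frac{1+\zeta^2}{\lambda a^2},$$
and this bound tends to $1$ as $a\to\lambda^{-1/2}$ and $\zeta\to0$. □

## 5. Solving the MRTLS problem by bisection

### 5.1. Locating the global minimizer

A small optimal value does not by itself imply unimodality. Take $A=(1,\zeta^3)^T$, $b=(0,\zeta)^T$, $S=\operatorname{diag}(1,0)$ and $C=1$, with $\zeta>0$ small. Then $g^*\le\zeta^2$, $\sigma\ge1$ and $\mathscr G(\alpha)=g(\sqrt\alpha)$. However,
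$$g(u/\zeta^2)=1+\zeta^2(u-1)^2+O(\zeta^4)$$
uniformly for $u\in[1/2,3/2]$, so $\mathscr G$ has a nonglobal local minimizer. Bisection on the sign of $\mathscr G'$, as in [4], can converge to it.

A small change in the sign test avoids this. For $\alpha>0$ and $x\in X(\alpha)$, define
$$d(x)=\begin{cases}\nu-q^2,&\mathscr G(\alpha)<\frac38\sigma^2,\\[2pt]\nu-\frac12\mathscr G(\alpha),&\mathscr G(\alpha)\ge\frac38\sigma^2.\end{cases}$$

**Theorem 5.1.** *Suppose that $g^*\le\sigma^2/3$. Then $g$ has a unique global minimizer $x_*$, and*
$$\alpha_*:=\|Cx_*\|^2<\alpha_{\max}:=9(1+\|b\|/\sigma)^2.$$
*For every $\alpha>0$ and $x\in X(\alpha)$, the number $d(x)$ has the same sign as $\alpha-\alpha_*$.*

**Proof.** Let $J=\{\alpha\ge0:\mathscr G(\alpha)<\frac38\sigma^2\}$. This set is nonempty and relatively open. By (3.1),
$$\sqrt{(1+\alpha)\mathscr G(\alpha)}\ge\sigma\sqrt\alpha-\|b\|,\tag{5.1}$$
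so $J$ is bounded. Each component of $J$ therefore contains a local minimizer of $\mathscr G$.

On $J$ we have $t(\alpha)^2\le\mathscr G(\alpha)<s(\alpha)^2$, so Lemma 3.1 applies. Since $3/8<\varphi^{-2}$, Theorem 2.1 shows that any local extremum in $J$ yields the unique global minimizer $x_*$. Hence $J$ is an interval, and $\mathscr G$ is unimodal on it with minimizer $\alpha_*$. By (5.1), $\sqrt{\alpha_*}-\|b\|/\sigma\le(1+\sqrt{\alpha_*})/\sqrt3$, which implies $\alpha_*<\alpha_{\max}$.

Let $\alpha\in J$. Unimodality and (3.2) give $d(x)\le0$ for $\alpha<\alpha_*$ and $d(x)\ge0$ for $\alpha>\alpha_*$. Moreover, $d(x)=0$ exactly when $x$ is stationary, which by Theorem 2.1 means $x=x_*$.

Now let $\alpha\notin J$. Apply (3.3) with $x_0=x_*$, and use $\delta^2\ge(N-1)^2$ and $s\ge\sigma$. This gives
$$\|Ax_*-b\|_{V_\alpha^{-1}}^2\ge\mathscr G(\alpha)+2\nu(N-1)+\sigma^2(N-1)^2.\tag{5.2}$$
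If $d(x)$ has the wrong sign, there are two cases.

- We have $\alpha>\alpha_*$ and $\nu\le\mathscr G(\alpha)/2$. Since $V_\alpha\succeq V_{\alpha_*}$, the left side of (5.2) is at most $g^*$. Put $j=1-N$.
- We have $\alpha<\alpha_*$ and $\nu\ge\mathscr G(\alpha)/2$. Since $N^2V_\alpha\succeq V_{\alpha_*}$, the left side of (5.2) is at most $N^2g^*$. Put $j=1-1/N$.

In both cases $0<j<1$, and (5.2) yields
$$g^*\ge\mathscr G(\alpha)(1-j)+\sigma^2j^2\ge\sigma^2\big(\tfrac38-\tfrac38j+j^2\big)\ge\tfrac{87}{256}\sigma^2>\tfrac13\sigma^2.$$
This contradicts the hypothesis. □

### 5.2. The algorithm

**Algorithm MRBISECT**

**Input:** $(A,b,D,C)$ with $A$ of full column rank, $\|D\|_2=1$, $C\ne0$ and $g^*\le\sigma^2/3$; a tolerance $\varepsilon\in(0,1)$.

**Output:** an approximate global minimizer $\hat x$ of $g$.

**Step 1:** Compute $\sigma$. Set $\alpha_l=0$ and $\alpha_u=\alpha_{\max}$.

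**Step 2:** While $\alpha_u-\alpha_l>\varepsilon$:

- **Step 2.a** Set $\alpha=(\alpha_l+\alpha_u)/2$ and solve the GTRS (1.2) for some $x\in X(\alpha)$.
- **Step 2.b** Compute $\nu=(1+\alpha)y^TAx/\alpha$ and $d(x)$.
- **Step 2.c** If $d(x)\ge0$, set $\alpha_u=\alpha$. Otherwise set $\alpha_l=\alpha$.

**Step 3:** Return any $\hat x\in X(\alpha_u)$.

**Corollary 5.1.** *Suppose that $g^*\le\sigma^2/3$ and that the subproblems are solved exactly. Then MRBISECT solves $\lceil\log_2(\alpha_{\max}/\varepsilon)\rceil+1$ subproblems, and*
$$\sqrt{g(\hat x)}\le\sqrt{g^*}+\|AC^\dagger\|_2\sqrt\varepsilon,$$
*where $C^\dagger$ is the pseudoinverse of $C$.*

**Proof.** By Theorem 5.1, $\alpha_*\in[\alpha_l,\alpha_u]$ throughout, and each iteration halves this interval. Write $Cx_*=\sqrt{\alpha_*}\,e$ with $e$ a unit vector in the range of $C$. At termination, put
$$x'=x_*+(\sqrt{\alpha_u}-\sqrt{\alpha_*})\,C^\dagger e.$$
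Then $\|Cx'\|^2=\alpha_u$, so $g(\hat x)\le g(x')$. The bound follows from the triangle inequality, $V_{\alpha_u}^{-1}\preceq V_{\alpha_*}^{-1}\preceq I$, and $\sqrt{\alpha_u}-\sqrt{\alpha_*}\le\sqrt\varepsilon$. □

**Remark 5.1.** Any single point with $g(x)\le\sigma^2/3$ verifies the hypothesis of Theorem 5.1. We do not claim that the constant $1/3$ is optimal.
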